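# Random recursions for the hard edge and the bulk of β-ensembles, and analyticity in β

Claude

*Autonomous unpublished manuscript*

**Abstract.** For general $\beta$, the smallest eigenvalues of a large $\beta$-Wishart-Laguerre matrix and the bulk eigenvalues of a large $\beta$-ensemble are usually described by differential operators driven by Brownian motion. We show that both limits have exact discrete models. For every $\beta>0$ and every exponent $\alpha>-1$ in the weight $\lambda^\alpha e^{-\beta\lambda/2}$, the hard-edge process is the set of poles of a continued fraction with independent gamma coefficients. Removing the first coefficient raises $\alpha$ by $\beta/2$. The $\mathrm{Sine}_\beta$ process, and every Hua-Pickrell process, is the set of reciprocal eigenvalues of a compact tridiagonal matrix built from independent gamma and Student-type variables. The $K\times K$ corners of these models give each fixed point with an almost sure error $O(C^K/K!^2)$. We deduce that the joint probabilities of the numbers of points in bounded intervals extend holomorphically to $\mathrm{Re}\,\beta>0$, for $\mathrm{Sine}_\beta$ and for the hard edge with $(\alpha+1)/\beta$ fixed. The extensions satisfy a growth bound under which they are determined by the solvable cases of even $\beta$ and integer $\alpha$, respectively. We also find the mean number of maxima of the time delay per level spacing for a chaotic cavity with one ideal channel.

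## 1. Introduction

The lower end of the Wishart-Laguerre spectrum governs condition numbers, the low-lying modes of Dirac operators and the longest delay times in chaotic scattering [1, 2]. Recursions are among the most effective tools for studying it. Edelman found one for real matrices [3], and Kumar [4] obtained one for every $\beta>0$. The latter raises the exponent $\alpha$ by one and gives the smallest eigenvalue density whenever $\alpha$ is a non-negative integer. The same restriction appears in Forrester's hypergeometric formulas [5]. In the bulk, the corresponding formulas for correlation functions require $\beta$ to be even [1, Chapter 13].

For other parameters one turns to the finite matrix models and recurrences of [6–9]. As anticipated by Edelman and Sutton [10], the local limits are then described by continuum objects. These are the diffusion operator of Ramírez and Rider at the hard edge [11], and the Brownian carousel and Dirac operator of Valkó and Virág in the bulk [12, 13]. Two questions remain. Do the limits themselves have tridiagonal models built from independent variables? And do the solvable values of the parameters determine all the others?

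We answer both questions affirmatively. The first step is to tridiagonalize the *inverse* of the random matrix. Its entries are dependent, but a triangular change of variables makes their law factorize, and the variables that survive the limit do not depend on the dimension. The limit is a compact tridiagonal matrix (Theorems 1 and 2) whose finite corners converge factorially fast (Theorem 3). Making $\beta$ complex costs only an exponential factor in the size of the corner. The local statistics are therefore holomorphic in $\beta$, and they grow slowly enough for Carlson's theorem to apply (Theorem 4).

The closest earlier results known to us are as follows. Continued fractions with *identically distributed* gamma coefficients go back to Letac and Seshadri [14], and Comtet and Tourigny [15] showed that they describe diffusion in a Brownian environment with drift. Assiotis and Najnudel [16] obtained the hard-edge and Hua-Pickrell processes from the largest eigenvalues of the inverted ensembles. Gamma-distributed spectral weights occur for the $\mathrm{Sine}_\beta$ operator in [17]. The law of our first gamma coefficient corresponds to Dufresne's identity [18] at the hard edge, and to the known delay time distribution [19] in the bulk. Qu and Valkó [20] proved that the pair correlation of $\mathrm{Sine}_\beta$ is continuous in $\beta$. We know of no earlier proof of analyticity.

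The results are stated in Sections 3–7 and proved in the appendices.

## 2. β-Wishart-Laguerre and circular ensembles

Throughout, $\theta=\beta/2$. We write $\mathcal G(A)$ for the gamma law with density $\theta^Au^{A-1}e^{-\theta u}/\Gamma(A)$ on $u>0$. This is the law of $\chi^2_{2A}/\beta$.

### 2.1. Hard edge

The eigenvalues $0<\lambda_1<\dots<\lambda_n$ of the $\beta$-Wishart-Laguerre ensemble have joint density proportional to
$$
\prod_{j<k}|\lambda_j-\lambda_k|^\beta\prod_{j=1}^n\lambda_j^\alpha e^{-\beta\lambda_j/2},\qquad \beta>0,\ \alpha>-1. \tag{1}
$$
The *hard-edge process* is the limit in law of $(n\lambda_1,n\lambda_2,\dots)$ [11]. We also use the parameter
$$
\nu=2(\alpha+1)/\beta-1>-1,
$$
which is the rectangularity of the underlying Gaussian matrix when $\beta=1,2,4$.

### 2.2. Bulk

Let $\delta=s+it$ with $s>-1/2$. The circular Jacobi ensemble has angles $\phi_j\in(-\pi,\pi)$ with density proportional to
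$$
\prod_{j<k}|e^{i\phi_j}-e^{i\phi_k}|^\beta\prod_{j=1}^n(1-e^{-i\phi_j})^{\delta}(1-e^{i\phi_j})^{\bar\delta}. \tag{2}
$$
The limit in law of $\{n\phi_j/2\}$ is the *Hua-Pickrell process* [16, 21]. For $\delta=0$ it is $\mathrm{Sine}_\beta$ [13, 22, 23], scaled here to have mean spacing $\pi$.

## 3. Distribution of the smallest eigenvalues: Recursion relation

Given positive numbers $G_k$ and real numbers $T_k$, $k\ge1$, let $\mathbf J$ be the semi-infinite symmetric tridiagonal matrix with entries
$$
\mathbf J_{k,k}=\frac{T_k+T_{k+1}}{G_k},\qquad 
\mathbf J_{k,k+1}=\sqrt{\frac{1+T_{k+1}^2}{G_kG_{k+1}}}. \tag{3}
$$
Its upper left $K\times K$ corner is denoted by $\mathbf J_K$.

**Theorem 1.** *Let $\beta>0$ and $\alpha>-1$. Take $T_k=0$ and independent variables*
$$
G_k\sim\mathcal G\big(\alpha+1+\theta(k-1)\big). \tag{4}
$$

*(a) Almost surely $\mathbf J$ is a Hilbert-Schmidt operator with simple eigenvalues $\pm\Lambda_j^{-1/2}$, where $0<\Lambda_1<\Lambda_2<\cdots$. The sequence $(\Lambda_j)$ has the law of the hard-edge process.*

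*(b) There are independent $\mathcal G(\theta)$ variables $\gamma_j$, independent of $(\Lambda_j)$, such that for all complex $x\notin\{\Lambda_j\}$,*
$$
\sum_{j\ge1}\frac{\gamma_j}{\Lambda_j-x}
=\cfrac{1}{G_1-\cfrac{x}{G_2-\cfrac{x}{G_3-\cdots}}}\,. \tag{5}
$$

*(c) The polynomial $\prod_j(1-x/(n\lambda_j))$ converges in law, locally uniformly, to $\lim_K\det(1-\sqrt x\,\mathbf J_K)$.*

*(d) For fixed $x>0$, the number $N(x)$ of points in $(0,x)$ is almost surely the number of negative terms in the sequence*
$$
D_1=G_1,\qquad D_{k}=G_{k}-x/D_{k-1}. \tag{6}
$$

Deleting the first row and column of $\mathbf J$ gives the same model with exponent $\alpha+\beta/2$. The limiting characteristic polynomials $\zeta_\alpha$ in (c) can therefore be coupled so that
$$
\zeta_\alpha(x)=\zeta_{\alpha+\beta/2}(x)-\frac{x}{G_1G_2}\,\zeta_{\alpha+\beta}(x).
$$
This recursion in the exponent holds for each realization and for all real $\alpha>-1$.

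Part (d) also gives a deterministic scheme for the smallest eigenvalue. Let $g_k$ be the density of $G_k$, which is the normalized Laguerre weight with exponent $\alpha+\beta(k-1)/2$.

**I.** Start from $q_1(u)=g_1(u)$.

**II.** For $k=2,\dots,K$ and $u>0$, compute
$$
q_k(u)=\int_0^\infty g_k(u+x/v)\,q_{k-1}(v)\,dv .
$$

**III.** The numbers $\int_0^\infty q_K(u)\,du$ decrease to $\mathbb P(\Lambda_1\ge x)$.

Indeed, $q_k$ is the density of $D_k$ on the event that $D_1,\dots,D_k$ are all positive. Theorem 3 bounds the error in step III. We mention three special cases.

- **$\beta\to\infty$ with $\nu$ fixed.** Here $G_k\to\nu+k$ and $\gamma_j\to1$. The deterministic form of (5) equates the classical partial fraction and continued fraction expansions of the Bessel ratio $J_{\nu+1}(2\sqrt x)/(\sqrt xJ_\nu(2\sqrt x))$.

- **$\beta=2$ with integer $\alpha$.** Let $\ell(x)$ be the length of the longest increasing subsequence of a uniform permutation of Poisson$(x)$ size. Both $\mathbb P(\ell(x)\le\alpha)$ and $\mathbb P(\Lambda_1\ge x)$ equal $e^{-x}\det[I_{j-k}(2\sqrt x)]_{j,k=1}^\alpha$ [24, 25]. Take the tridiagonal matrix with independent $\mathcal G(1),\mathcal G(2),\dots$ variables on the diagonal and $-\sqrt x$ next to it. By Theorem 1, $\ell(x)$ has the law of the least number of leading rows and columns whose deletion leaves a non-negative definite matrix.

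- **Inverse trace.** Computing $\operatorname{tr}\mathbf J^2$ gives $\sum_j\Lambda_j^{-1}=\sum_k(G_kG_{k+1})^{-1}$. For $\alpha>0$ the expectation telescopes to $\beta/(2\alpha)$, in agreement with the known first inverse moment [26].

## 4. Bulk of the spectrum: Recursion relation

The same matrix (3) describes the bulk once the $T_k$ are random.

**Theorem 2.** *Let $\beta>0$ and $\delta=s+it$ with $s>-1/2$. Take mutually independent variables*
$$
G_k\sim\mathcal G\big(\theta(2k-1)+1+2s\big),\qquad 
T_k\ \text{with density}\ \propto\frac{e^{-2t\arctan u}}{(1+u^2)^{1+s+\theta(k-1)}}. \tag{7}
$$

*(a) Almost surely $\mathbf J$ is a Hilbert-Schmidt operator with simple non-zero eigenvalues $1/\xi_j$. The set $\{\xi_j\}$ has the law of the Hua-Pickrell process. In particular, it is $\mathrm{Sine}_\beta$ when $\delta=0$.*

*(b) There are independent $\mathcal G(\theta)$ variables $\gamma_j$, independent of $\{\xi_j\}$, such that for all complex $x\notin\{\xi_j\}$,*
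$$
\sum_j\frac{\gamma_j}{\xi_j(\xi_j-x)}
=\cfrac{1+T_1^2}{G_1-(T_1+T_2)x-\cfrac{(1+T_2^2)x^2}{G_2-(T_2+T_3)x-\cdots}}\,. \tag{8}
$$

*(c) The function $\prod_j\sin(\phi_j/2-x/n)/\sin(\phi_j/2)$ converges in law, locally uniformly, to $\lim_K\det(1-x\mathbf J_K)$.*

*(d) For fixed real $x\neq0$, the number $N(x)$ of points strictly between $0$ and $x$ is almost surely the number of negative terms in the sequence*
$$
D_k=G_k-(T_k+T_{k+1})x-\frac{(1+T_k^2)x^2}{D_{k-1}},\qquad k\ge1,\quad D_0=\infty. \tag{9}
$$

For $\delta=0$, the limit in (c) is, up to scale, the stochastic zeta function of [27]. Deleting the first row and column of $\mathbf J$ now replaces $\delta$ by $\delta+\beta/2$. When $\delta=0$ and $\beta\to\infty$, we have $G_k\to2k-1$, and $T_k\to0$ for $k\ge2$. These are the coefficients of Lambert's continued fraction for $\tan x$.

## 5. Evaluations with finite matrices

In the cases analysed by Forrester and Trinh [28], the ensemble (1) approaches its hard-edge limit with corrections of order $n^{-2}$ after optimal scaling. The corners of $\mathbf J$ converge much faster.

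Let $\mu_1>\mu_2>\cdots$ be the positive eigenvalues of $\mathbf J$, and let $\mu_j^{(K)}$ be those of $\mathbf J_K$, followed by zeros. Let $N_K(x)$ be the number of negative terms among $D_1,\dots,D_K$.

**Theorem 3.** *(a) In the models of Theorems 1 and 2, for each $j$ there is an almost surely finite $C_j$ such that, for all $K\ge1$,*
$$
0\le\mu_j-\mu_j^{(K)}\le C_j^K/K!^2 .
$$
*The same holds for $-\mathbf J$.*

*(b) Consider $\mathrm{Sine}_\beta$, or the hard edge with $\nu$ fixed. Given $x$ and $\beta_1>0$, there is a constant $K_0$ such that, for all $K\ge K_0$ and all $\beta\ge\beta_1$,*
$$
\mathbb P\big(N_K(x)\ne N(x)\big)\le\sqrt\beta\,K^{-3K/2}+K^{-\beta K/400}. \tag{10}
$$
*Moreover, a fixed $x$ is almost surely not a point of the process.*

The numerical constants here and in the next section have not been optimized.

## 6. Analyticity in β

**Theorem 4.** *Consider $\mathrm{Sine}_\beta$, or the hard edge with $\nu>-1$ fixed. Let $m_1,\dots,m_p$ be the numbers of points in $p$ given bounded intervals. Let $\Phi$ be a function on $\mathbb Z_{\ge0}^p$ of at most exponential growth. Then*
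$$
F(\beta)=\mathbb E\,\Phi(m_1,\dots,m_p),\qquad\beta>0,
$$
*extends holomorphically to the half-plane $\mathrm{Re}\,\beta>0$. There is a constant $C$ such that*
$$
|F(\beta)|\le\exp\big(C|\beta|^{2/3}\big)\qquad\text{for }\mathrm{Re}\,\beta\ge600. \tag{11}
$$
*For every $h>0$, it is the only holomorphic function on $\mathrm{Re}\,\beta>0$ that satisfies a bound of the form (11) and takes the values $F(h),F(2h),\dots$ at $h,2h,\dots$*

The theorem covers gap probabilities, the number variance and the distribution function of each $\Lambda_j$. Thus the one-dimensional log-gas has no phase transition that can be detected by such counts in a bounded window. The theorem does not address the decay of correlations at large distances.

In the bulk we may take $h=2$. Then $\mathrm{Sine}_\beta$ is determined for all $\beta>0$ by the even values of $\beta$. At the hard edge we may take $h=2/(\nu+1)$, and the values $\beta=h,2h,\dots$ correspond exactly to $\alpha=0,1,\dots$. Hence the large $n$ limits of the distributions computed in [4, 5] determine the limiting law of the smallest eigenvalue for every real $\alpha>-1$. The interpolation runs along lines of constant rectangularity.

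## 7. Maxima of the time delay

Take $\delta=0$, and let $R(x)$ be $T_1$ plus $x$ times either side of (8). For $\beta=1,2,4$, the numbers $\tan(\phi_j/2)$ are the levels of the Lorentzian Hamiltonian used to model a chaotic cavity [29]. Attach one ideal channel, and measure the energy $x$ in units in which the mean level spacing is $\pi$. The scattering matrix then tends to $(1+iR)/(1-iR)$; see Appendix E. In units of the Heisenberg time, the associated time delay is
$$
\tau(x)=\frac{R'(x)}{1+R(x)^2}.
$$
We use this as the definition of $\tau$ for all $\beta>0$.

**Corollary 5.** *For every $\beta>0$ the process $\tau$ is stationary, and*
$$
\frac1{\tau(x)}=G_1-2T_2x+(1+T_2^2)\Big(\frac1{G_1}-\frac3{G_2}\Big)x^2+O(x^3). \tag{12}
$$
*The mean number of local maxima of $\tau$ per level spacing is*
$$
\frac{\sqrt\pi\,\Gamma(2\beta+1)}{\Gamma(\frac{\beta+1}2)\,\Gamma(\frac{3\beta}2+1)}\Big(\frac{27}{256}\Big)^{\beta/2}. \tag{13}
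$$

The first term of (12) recovers the one-channel case of [19]. For $\beta=1,2,4$, expression (13) equals $\sqrt3/2$, $27/32$ and $1701/2048$, respectively.

## 8. Summary and Conclusion

We represented the hard-edge, $\mathrm{Sine}_\beta$ and Hua-Pickrell processes, for all admissible parameters, by a single form of compact tridiagonal matrix built from independent variables. The factorial convergence of its corners implies that counting statistics in bounded windows are holomorphic in $\beta$, for $\mathrm{Sine}_\beta$ and for the hard edge at fixed rectangularity. Within the growth class (11), the solvable cases determine all the others. This is a uniqueness statement and does not supply a closed formula at non-integer $\alpha$, where the scheme of Section 3 can be used instead. The soft edge is not treated here.

## Appendix A. Proof of Theorem 1

### A.1. Properties of J in both models

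The Borel-Cantelli lemma shows that, almost surely, $G_k/k$ tends to $1$ under (4) and to $2$ under (7). The normalizing integral for $T_k$ in (7) is at least $c/\sqrt k$, so
$$
\mathbb P(|T_k|>k^{-1/4})\le C\sqrt k\,(1+k^{-1/2})^{-\theta(k-1)} .
$$
This is summable, and therefore $|T_k|\le k^{-1/4}$ for large $k$. Consequently the entries in row $k$ of $\mathbf J$ are $O(1/k)$ and the diagonal is absolutely summable. Also $\mathbf J_K\to\mathbf J$ in Hilbert-Schmidt norm.

An eigenvector is determined by its first component, so the eigenvalues are simple. There are infinitely many of each sign, because all sufficiently distant consecutive $2\times2$ principal blocks are indefinite, and non-adjacent blocks do not interact.

To see that $0$ is not an eigenvalue, put $f_0=1$ and $f_k=-f_{k-1}(T_k+i)/\sqrt{1+T_k^2}$. Then
$$
\sqrt{1+T_k^2}\,f_{k-1}+(T_k+T_{k+1})f_k+\sqrt{1+T_{k+1}^2}\,f_{k+1}=0 .
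$$
Every solution of $\mathbf J\psi=0$ is thus a multiple of $\sqrt{G_k}\,\mathrm{Im}f_k$. This sequence is not square summable, since $|f_k|=1$ and $f_k/f_{k-1}\to-i$.

Multiply $1-z\mathbf J_K$ on both sides by $\mathrm{diag}(\sqrt{G_k})$. The result has diagonal entries $G_k-z(T_k+T_{k+1})$ and off-diagonal entries $-z\sqrt{1+T_{k+1}^2}$. We take $z=\sqrt x$ at the hard edge and $z=x$ in the bulk. Gaussian elimination from the bottom, followed by $K\to\infty$, shows that the right sides of (5) and (8) equal
$$
\frac{1+T_1^2}{G_1}\,\langle e_1,(1-z\mathbf J)^{-1}e_1\rangle. \tag{A.1}
$$

Elimination from the top gives the pivots (6) and (9). For fixed real $z$ they are almost surely non-zero, because $G_k$ has a density and is independent of the other terms in $D_k$. By Sylvester's law of inertia, $N_K$ is the number of negative eigenvalues of $1-z\mathbf J_K$. By the min-max principle, this increases to the corresponding number for $1-z\mathbf J$. This proves part (d) of both theorems.

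### A.2. A model for the inverse of a Wishart-Laguerre matrix

We use the following form of the tridiagonal theorem of Dumitriu and Edelman [6]. It follows from their Hermite model by dividing both densities by the Gaussian factor.

**Lemma A** [6]. *Let $\mathbf X$ be an $n\times n$ symmetric tridiagonal matrix with diagonal $a_0,\dots,a_{n-1}$ and positive off-diagonal $b_0,\dots,b_{n-2}$. Let $y_j$ be its eigenvalues and $w_j$ the squared top components of its unit eigenvectors. The image of*
$$
\prod_{k=0}^{n-1}da_k\prod_{k=0}^{n-2}(b_k^2)^{\theta(n-1-k)}\,d\log b_k^2 \tag{A.2}
$$
*is a constant multiple of the product of $\prod_{j<k}|y_j-y_k|^\beta\,dy$ and the Dirichlet$(\theta,\dots,\theta)$ law for $w$.*

To make the numbers $\lambda_j=1/y_j$ follow (1), we restrict (A.2) to positive definite $\mathbf X$ and multiply it by
$$
(\det\mathbf X)^{-\alpha-2-2\theta(n-1)}e^{-\theta\operatorname{tr}\mathbf X^{-1}} .
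$$
Write $\mathbf X=\mathbf B\mathbf B^T$, where $\mathbf B$ is lower bidiagonal with $\mathbf B_{jj}=\sqrt{u_{2j}}$ and $\mathbf B_{j,j-1}=\sqrt{u_{2j-1}}$. Indices start at $0$, and $u_{-1}=0$. Then $a_j=u_{2j}+u_{2j-1}$, $b_j^2=u_{2j}u_{2j+1}$ and $\det\mathbf X=\prod_ju_{2j}$. The change of variables is triangular, and the measure becomes
$$
e^{-\theta\operatorname{tr}\mathbf X^{-1}}\prod_{j=0}^{n-1}u_{2j}^{-\alpha-1-\theta(n-1+j)}\prod_{j=1}^{n-1}u_{2j-1}^{\theta(n-j)}\prod_{k=0}^{2n-2}d\log u_k. \tag{A.3}
$$

Let $c_j=\|\mathbf B^{-1}e_j\|^2$, so that $\operatorname{tr}\mathbf X^{-1}=\sum_jc_j$. Put $\rho_j=u_{2j-1}c_j$ for $1\le j<n$, and $\rho_n=0$. We have
$$
\sqrt{u_{2j}}\,\mathbf B^{-1}e_j=e_j-\sqrt{u_{2j+1}}\,\mathbf B^{-1}e_{j+1},
$$
where the last term is absent for $j=n-1$. The two terms on the right are orthogonal. Hence
$$
u_{2j}=\frac{1+\rho_{j+1}}{c_j},\qquad u_{2j-1}=\frac{\rho_j}{c_j}. \tag{A.4}
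$$
In the order $c_{n-1},\rho_{n-1},c_{n-2},\dots$, this is a triangular bijection of the positive orthant. Its Jacobian in logarithmic coordinates has modulus one. Therefore (A.3) equals
$$
c_0^{\alpha+1+\theta(n-1)}e^{-\theta c_0}\frac{dc_0}{c_0}
\prod_{j=1}^{n-1}\left[c_j^{\alpha+1+\theta(2j-1)}e^{-\theta c_j}\frac{dc_j}{c_j}\;
\frac{\rho_j^{\theta(n-j)}}{(1+\rho_j)^{\theta(n-j)+\alpha+1+\theta(2j-2)}}\frac{d\rho_j}{\rho_j}\right].
$$

The ratio of independent $\mathcal G(A)$ and $\mathcal G(A')$ variables has law proportional to $\rho^A(1+\rho)^{-A-A'}d\rho/\rho$. We may therefore take
$$
c_j=G_{2j},\qquad\rho_j=H_j/G_{2j-1}. \tag{A.5}
$$
Here $(G_k)_{k\ge1}$ is the sequence (4), which is the same for every $n$. The additional independent variables are $G_0\sim\mathcal G(\alpha+1+\theta(n-1))$ and $H_j\sim\mathcal G(\theta(n-j))$, with $H_n=0$.

### A.3. The limit

Let $\mathbf M_n$ be the symmetric tridiagonal matrix on the sites $0,\dots,2n-1$ with zero diagonal and off-diagonal entries $\sqrt{u_k/n}$. Separating the even and odd sites shows that its eigenvalues are $\pm(n\lambda_j)^{-1/2}$. We extend it by zeros to $\ell^2(\mathbb Z_{\ge0})$.

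By (A.4) and (A.5), $u_0\to1/G_1$ in probability. For $1\le k\le2n-2$ we have
$$
\frac{u_k}{n}=\frac{\omega_k}{G_kG_{k+1}},\qquad\omega_{2j-1}=\frac{H_j}n,\quad\omega_{2j}=\frac{H_{j+1}+G_{2j+1}}n .
$$
Set $\omega_k=0$ for larger $k$, and condition on $(G_k)_{k\ge1}$. The means of $|\omega_k-1|$ are then bounded uniformly in $k$ and $n$, and tend to zero for each fixed $k$. Also $(\sqrt\omega-1)^2\le|\omega-1|$ and $\sum_k(G_kG_{k+1})^{-1}<\infty$. Dominated convergence gives
$$
\|\mathbf M_n-0\oplus\mathbf J\|_{\mathrm{HS}}\to0\quad\text{in probability}. \tag{A.6}
$$
The spectrum of $\mathbf J$ is symmetric because its diagonal vanishes. Thus $n\lambda_j\to\Lambda_j$ in probability for every $j$, which proves (a).

Let $\psi_{j,n}$ and $\psi_j$ be the corresponding unit eigenvectors. The limiting eigenvalue is simple and isolated, so $\psi_{j,n}\to\psi_j$ up to sign. We have $\psi_{j,n}(0)^2=w_j/2$, and the eigenvalue equation at site $0$ gives
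$$
nw_j=2n\lambda_j\,u_0\,\psi_{j,n}(1)^2\longrightarrow\gamma_j:=2\Lambda_j\psi_j(1)^2/G_1 .
$$
By Lemma A, the $nw_j$ are independent of the eigenvalues, and any finite set of them tends in law to independent $\mathcal G(\theta)$ variables. The $\gamma_j$ therefore have the asserted law. Since $\mathbf J$ has no kernel, the spectral expansion of (A.1) is the left side of (5). This proves (b).

Finally, $\det(1-z\mathbf M)=e^{-z\operatorname{tr}\mathbf M}\det_2(1-z\mathbf M)$ for a finite matrix $\mathbf M$. The regularized determinant $\det_2$ is continuous in Hilbert-Schmidt norm, locally uniformly in $z$ [30, Chapter 9]. Both $\mathbf M_n$ and $\mathbf J_K$ have zero trace, so (A.6) proves (c). ∎

## Appendix B. Proof of Theorem 2

Under (2), the numbers $y_j=\cot(\phi_j/2)$ have density proportional to
$$
\prod_{j<k}|y_j-y_k|^\beta\prod_j(1+y_j^2)^{-\sigma}e^{-2t\arctan y_j},\qquad\sigma=\theta(n-1)+1+s .
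$$
We accordingly multiply (A.2) by $|\det(\mathbf X+i)|^{-2\sigma}\exp(-2t\sum_j\arctan y_j)$.

Introduce real variables $T_0,\dots,T_{n-1}$ and positive variables $\rho_0,\dots,\rho_{n-2}$ through
$$
a_k=(1+\rho_k)T_k+\rho_kT_{k+1},\qquad b_k^2=\rho_k(1+\rho_{k+1})(1+T_{k+1}^2), \tag{B.1}
$$
where $\rho_{n-1}=0$. In the order $T_{n-1},\rho_{n-2},T_{n-2},\dots$, this is a triangular bijection, and
$$
\prod da_k\prod d\log b_k^2=\prod(1+\rho_k)\,dT_k\prod d\log\rho_k .
$$

The pivots of $\mathbf X+i$, taken from the bottom, satisfy $Z_{n-1}=a_{n-1}+i$ and $Z_k=a_k+i-b_k^2/Z_{k+1}$. Downward induction using (B.1) gives $Z_k=(1+\rho_k)(T_k+i)$. Hence
$$
\prod_j(y_j+i)=\prod_k(1+\rho_k)(T_k+i).
$$
Taking arguments shows that $\sum_j\arctan y_j=\sum_k\arctan T_k$ modulo $2\pi$. Both sides are continuous for $\rho_k\ge0$, and they agree when all $\rho_k$ vanish. They are therefore equal.

The measure now factorizes. For $k\ge1$, the exponent of $1+T_k^2$ is
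$$
\theta(n-k)-\sigma=-1-s-\theta(k-1),
$$
as in (7). For $k=0$ it is $-\sigma$. For $1\le k\le n-2$, the factor containing $\rho_k$ is
$$
\rho_k^{\theta(n-1-k)}(1+\rho_k)^{\theta(n-k)+1-2\sigma}\frac{d\rho_k}{\rho_k}
=\frac{\rho_k^{\theta(n-1-k)}}{(1+\rho_k)^{\theta(n-1-k)+\theta(2k-1)+1+2s}}\frac{d\rho_k}{\rho_k}.
$$
For $k=0$ it is $\rho_0^{\theta(n-1)}(1+\rho_0)^{1-2\sigma}d\rho_0/\rho_0$.

We may therefore take $(G_k,T_k)_{k\ge1}$ from (7), the same for every $n$, and set $\rho_k=H_k/G_k$. The additional independent variables are $H_k\sim\mathcal G(\theta(n-1-k))$ with $H_{n-1}=0$, a variable $G_0\sim\mathcal G(\theta(n-1)+1+2s)$, and a variable $T_0$ with the law of $T_n$.

As $n\to\infty$, we have $T_0\to0$ and $\rho_0\to1$ in probability. Thus
$$
a_0\to T_1,\qquad b_0^2/n\to(1+T_1^2)/G_1. \tag{B.2}
$$
For $1\le k<n$ put $\omega_k=H_k/n$ and $\omega_k'=(H_k+G_k)/n$, and let both vanish for $k\ge n$. Then
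$$
\frac{a_k}n=\frac{\omega_k'T_k+\omega_kT_{k+1}}{G_k},\qquad\frac{b_k}n=\sqrt{\omega_k\omega_{k+1}'}\;\mathbf J_{k,k+1}.
$$
Conditionally on $(G_k,T_k)_{k\ge1}$, the variables $\omega_k$ and $\omega_k'$ are bounded in $L^2$ uniformly in $k$ and $n$. For fixed $k$ they tend to $1$ in $L^2$. Dominated convergence and Section A.1 now give, in probability,
$$
\|\mathbf X/n-0\oplus\mathbf J\|_{\mathrm{HS}}\to0,\qquad\operatorname{tr}\mathbf X/n\to\sum_k\mathbf J_{k,k}. \tag{B.3}
$$

Label the points outwards from the origin on each side. Then $y_j/n\to1/\xi_j$, and so $n\phi_j/2\to\xi_j$. This proves (a).

By (B.2) and the eigenvalue equation at site $0$,
$$
nw_j=\frac{nb_0^2\,\psi_{j,n}(1)^2}{(y_j-a_0)^2}\longrightarrow\gamma_j:=\frac{1+T_1^2}{G_1}\,\xi_j^2\,\psi_j(1)^2 .
$$
Part (b) follows from Lemma A and (A.1), as in Section A.3. The function in (c) equals $\cos^n(x/n)\det(1-\tan(x/n)\mathbf X)$. Its convergence follows from (B.3) and the continuity of $\det_2$. ∎

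## Appendix C. Proof of Theorem 3

### C.1. A deterministic estimate

Let $Q_k$ be the projection onto the coordinates larger than $k$, and put $\varepsilon_k=\|Q_k\mathbf J\|$. We claim that
$$
0\le\mu_j-\mu_j^{(K)}\le3\varepsilon_K\prod_{k=1}^{K-1}\min(1,\varepsilon_k/\mu_j)^2. \tag{C.1}
$$
The lower bound is the min-max principle.

For the upper bound, let $\mathcal V$ be the span of the eigenvectors for $\mu_1,\dots,\mu_j$. Let $d_k$ be the norm of $Q_k$ restricted to $\mathcal V$, so that $d_0=1$ and $d_k\le d_{k-1}$. A unit vector $\psi\in\mathcal V$ equals $\mathbf J\varphi$ for some $\varphi\in\mathcal V$ with $\|\varphi\|\le1/\mu_j$. Tridiagonality gives $Q_k\mathbf J=Q_k\mathbf JQ_{k-1}$, and hence
$$
d_k\le\min(1,\varepsilon_k/\mu_j)\,d_{k-1}.
$$
Put $v=Q_K\psi$ and $u=\psi-v$. Then
$$
\langle u,\mathbf Ju\rangle=\langle\psi,\mathbf J\psi\rangle-2\langle v,Q_K\mathbf J\psi\rangle+\langle v,Q_K\mathbf Jv\rangle\ge\mu_j-3\varepsilon_Kd_{K-1}^2 .
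$$
If the right side is not positive, (C.1) is trivial. Otherwise $\psi\mapsto u$ is injective on $\mathcal V$. Since $\|u\|\le1$, the min-max principle for $\mathbf J_K$ gives (C.1).

The argument applies equally to $-\mathbf J$. Since $\varepsilon_k=O(1/k)$ almost surely, part (a) follows.

### C.2. The counting function

Put $r=\sqrt x$ at the hard edge and $r=|x|$ in the bulk, replacing $\mathbf J$ by $-\mathbf J$ if $x<0$. Let $\mathcal E$ be the event that
$$
\mu_j^{(K)}\le1/r\le\mu_j\quad\text{for some }j.
$$
It contains both the event $N_K(x)\ne N(x)$ and the event that $x$ is a point of the process. It therefore suffices to bound $\mathbb P(\mathcal E)$ by the right side of (10). Constants below may depend on $r$, $\nu$ and $\beta_1$, but not on $\beta$.

A $\mathcal G(A)$ variable is smaller than $u$ with probability at most $(\theta u)^A/\Gamma(A+1)\le(e\theta u/A)^A$. The shape of $G_k$ is at least $\theta(k-1)$, and gamma laws increase stochastically with their shape. For $T_k$ with $\delta=0$, restricting the normalizing integral to $[-1,1]$ gives
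$$
\mathbb P(|T_k|>u)\le2(2/u^2)^{\theta(k-1)} .
$$
Thus, for $k$ larger than an absolute constant,
$$
\mathbb P\big(G_k<k^{15/16}\ \text{or}\ |T_k|>k^{1/16}\big)\le3k^{-\theta k/17}.
$$
Let $\mathcal B$ be the union of these events over $k\ge K/8$. For $K\ge K_0$,
$$
\mathbb P(\mathcal B)\le6(K/8)^{-\theta K/136}\le K^{-\beta K/400}. \tag{C.2}
$$

Outside $\mathcal B$, we have $\varepsilon_k\le CK^{-7/8}$ for all $k\ge K/8$. This applies to at least $7K/8-1$ factors in (C.1). Since $2(7/8)^2>1.53$, every $\mu_j\ge1/r$ then satisfies
$$
\mu_j-\mu_j^{(K)}\le\eta:=K^{-1.52K}
$$
for $K\ge K_0$. On $\mathcal E\setminus\mathcal B$, the matrix $\mathbf J_K$ therefore has an eigenvalue in $[1/r-\eta,1/r]$.

The sum $\Sigma=G_1+\dots+G_K$ has law $\mathcal G(A)$ with $A\le C\beta K^2$. It is independent of the ratios $G_k/\Sigma$ and of the $T_k$, and hence of the matrix $\Sigma\mathbf J_K$. The density of $\log\Sigma$ is at most $A^Ae^{-A}/\Gamma(A)\le\sqrt A$. Conditioning on $\Sigma\mathbf J_K$ and summing over its $K$ eigenvalues gives
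$$
\mathbb P(\mathcal E\setminus\mathcal B)\le K\cdot2r\eta\cdot\sqrt A\le\sqrt\beta\,K^{-3K/2}
$$
for $K\ge K_0$. Together with (C.2), this proves (b). ∎

## Appendix D. Proof of Theorem 4

The counts $m_i$ are almost surely sums or differences of finitely many values $N(x_l)$. Let $\Phi_K$ be obtained from $\Phi(m_1,\dots,m_p)$ by replacing $N$ with $N_K$. It is a function of at most $2K+1$ of the variables $G_k$ and $T_k$, and this function does not depend on $\beta$. Since $N_K\le K$, we have $|\Phi_K|\le C^K$.

Fix $\beta_1>0$. Let $\beta$ be complex with $\beta'=\mathrm{Re}\,\beta\ge\beta_1$, and keep $\theta=\beta/2$. At the hard edge, the density of $G_k$ is
$$
p_\beta(u)=\frac{(\theta c)^{\theta c}e^{-\theta c}}{\Gamma(\theta c)}\cdot\frac1u\,\Big[(u/c)^ce^{c-u}\Big]^{\theta},\qquad c=\nu+k .
$$
In the bulk it is $u/c$ times the same expression, with $c=2k-1$. The density of $T_k$ is
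$$
p_\beta(u)=\frac{\Gamma(v+1)}{\sqrt\pi\,\Gamma(v+\frac12)}(1+u^2)^{-1-v},\qquad v=\theta(k-1).
$$
With principal branches, all these expressions are holomorphic in $\mathrm{Re}\,\beta>0$ and have integral one there.

In each case, the modulus of the factor depending on $u$ equals its value at $\beta'$. By Stirling's formula, the moduli of the prefactors lie between positive constant multiples of $|\theta c|^{1/2}$ and $|v+1|^{1/2}$, respectively. These estimates are uniform in $k$ and $\beta$, because $\mathrm{Re}(\theta c)$ is bounded away from zero and $\mathrm{Re}\,v\ge0$. Every one of the densities therefore satisfies
$$
|p_\beta(u)|\le C\,(|\beta|/\beta')^{1/2}\,p_{\beta'}(u), \tag{D.1}
$$
with $C$ independent of $k$, $u$ and $\beta$.

Let $F_K(\beta)$ be the integral of $\Phi_K$ against the product of these complex densities. It is holomorphic by (D.1) and Morera's theorem, and $|F_K(\beta)|\le(C|\beta|)^{K+1}$.

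Each density has integral one. Hence $F_{K+1}-F_K$ is the integral of $\Phi_{K+1}-\Phi_K$ over at most $2K+3$ variables. Since $N_K\le N_{K+1}\le N$, the integrand vanishes almost surely unless $N_K(x_l)\ne N(x_l)$ for some $l$. We apply (D.1), and then (10) at the real parameter $\beta'$. For $K\ge K_0$ this gives
$$
|F_{K+1}(\beta)-F_K(\beta)|\le(C|\beta|)^{K+3}\big(K^{-3K/2}+K^{-\beta'K/400}\big). \tag{D.2}
$$
The right side is summable, locally uniformly in $\beta$. Since $\beta_1$ was arbitrary, $F_K$ converges to a holomorphic function on $\mathrm{Re}\,\beta>0$.

For real $\beta$, the same estimate gives $\sum_K\mathbb E|\Phi_{K+1}-\Phi_K|<\infty$. Almost surely $\Phi_K=\Phi(m_1,\dots,m_p)$ for large $K$. The limit therefore agrees with $F$ on the positive axis.

Now take $\beta_1=600$, so that the second term in (D.2) is at most the first. For $y>0$,
$$
\sum_{K\ge1}y^KK^{-3K/2}\le\Big(\sum_{K\ge1}\frac{y^{2K/3}}{K!}\Big)^{3/2}\le\exp\big(\tfrac32y^{2/3}\big),
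$$
and (11) follows.

Carlson's theorem [31, Section 5.81] states that a function which is holomorphic on $\mathrm{Re}\,z\ge0$, is $O(e^{c|z|})$ there for some $c<\pi$, and vanishes at $0,1,2,\dots$, is identically zero. Apply it to the difference of two candidate functions, evaluated at $\beta=h(z+m)$, where $m$ is an integer with $hm\ge600$. The difference vanishes on a half-plane, and hence on all of $\mathrm{Re}\,\beta>0$. ∎

## Appendix E. Proof of Corollary 5

We use the model of Appendix B with $\delta=0$. Fix a non-real $x$ and put $E=\tan(x/n)$. Let $\mathbf X'$ be $\mathbf X$ with site $0$ removed, and set
$$
\Psi=a_0+Eb_0^2\,\langle e_1,(1-E\mathbf X')^{-1}e_1\rangle .
$$
By (A.1), (B.2) and (B.3), $\Psi\to R(x)$ in probability. The Schur complement formula gives $\sum_jw_j/(1-Ey_j)=1/(1-E\Psi)$. Consequently
$$
\sum_j\frac{w_j}{\tan(\phi_j/2)-E}=\frac{\Psi}{1-E\Psi},\qquad
\sum_jw_j\cot\Big(\frac{\phi_j}2-\frac xn\Big)=\frac{\Psi+E}{1-E\Psi}.
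$$
Both sums tend to $R(x)$. The first is minus the Wigner reaction matrix, which identifies the scattering matrix in Section 7. The law of the second is invariant under real shifts of $x$, because (2) is rotation invariant. Hence $R$ and $\tau$ are stationary.

Let $R_k$ be defined like $R$, using the variables of index at least $k$. By (8),
$$
R_k=\frac{T_k+W_k}{1-T_kW_k},\qquad W_k=\frac{x}{G_k-xR_{k+1}} .
$$
The addition formula for the tangent gives
$$
\frac1\tau=\frac{1+W_1^2}{W_1'}=\frac{(G_1-xR_2)^2+x^2}{G_1+x^2R_2'} .
$$
Substituting $R_2=T_2+(1+T_2^2)x/G_2+O(x^2)$ proves (12).

The function $\tau$ is positive and real analytic, including at the poles of $R$. Its local extrema are the sign changes of the stationary process $U=-\frac12(1/\tau)'$. Let $\varrho$ be their mean number per unit length. Let $p$ be the density of $T_2$, and put $Y=3/G_2-1/G_1$. By (12),
$$
U(0)=T_2,\qquad U'(0)=(1+T_2^2)Y .
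$$
We verify Rice's formula $\varrho=p(0)\,\mathbb E|Y|$ directly.

By the area formula and stationarity, the mean number of solutions of $U=u$ per unit length is $(1+u^2)p(u)\mathbb E|Y|$ for almost every $u$. Each sign change produces a nearby solution for all small $u$. Fatou's lemma thus gives $\varrho\le p(0)\mathbb E|Y|$.

Conversely, $2h\varrho\ge\mathbb P(U(-h)U(h)<0)$. With the other variables fixed, $U$ is jointly analytic in $(x,T_2)$ near $(0,0)$. On setting $T_2=hv$, we get $U(\pm h)/h\to v\pm Y$ as $h\to0$. Fatou's lemma now gives $\varrho\ge p(0)\mathbb E|Y|$.

It remains to compute $\mathbb E|Y|$. The variable $b=G_1/(G_1+G_2)$ has the Beta$(\theta+1,3\theta+1)$ law and is independent of $G_1+G_2$. Also $\mathbb E(G_1+G_2)^{-1}=\theta/(4\theta+1)$. Hence
$$
\mathbb E|Y|=\frac{\Gamma(4\theta+1)}{\Gamma(\theta+1)\Gamma(3\theta+1)}\int_0^1\Big|\frac{d}{db}\,b^\theta(1-b)^{3\theta}\Big|\,db
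=\frac{2\,\Gamma(4\theta+1)}{\Gamma(\theta+1)\Gamma(3\theta+1)}\Big(\frac{27}{256}\Big)^{\theta}.
$$
Finally, $p(0)=\Gamma(\theta+1)/(\sqrt\pi\,\Gamma(\theta+\frac12))$. Maxima and minima alternate, so the mean number of maxima per level spacing is $\pi\varrho/2$. This is (13). ∎
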